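# A Trichotomy for Local Epistemic Extensions of the Action Description Language $\mathcal A$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify extensions of $\mathcal A$ by actions whose results depend on what the agent knows. The base language has non-deterministic actions and unconditional sensing. An extension adds any finite set of action schemas, each of which reads and changes a fixed number of fluents. A plan is correct if, under every sequence of outcomes, it terminates, meets only tests whose values are known, and reaches its goal. We prove that verifying plans with loops is PSPACE-complete, coNEXPTIME-complete or EXPSPACE-complete, and give a simple criterion that tells which. With decrement-only counters whose initial values the agent knows, correctness for all initial values stays PSPACE-complete in the first case. In the other two it is undecidable, already with one counter. Unconditional sensing, the conditional sensing of Lobo, Mendez and Taylor, and introspection fall in the first, second and third case respectively.

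## 1 Introduction

The action description language $\mathcal A$ (Gelfond and Lifschitz 1993) is small enough that new kinds of action can be added to it and studied one at a time. Lobo, Mendez and Taylor (2001) added sensing and non-deterministic actions, together with plans that branch and loop, and called the result $\mathcal A_k$. Their paper closes with several questions. They suspected that sensing with conditions is computationally harder than sensing without. They proposed an operator by which the agent could ask what it knows. They also proposed counters, such as the space left in a bag, as a way to show that a loop completes a task of any size.

In this paper we treat these as cases of one question: what does it cost to verify plans once an arbitrary new kind of action is added? Consider a robot that looks at a door. In $\mathcal A_k$, a robot that does not know whether the door is open will also learn whether it is facing the door. A robot that already knows learns nothing. So whether two states are told apart depends on which *other* states the robot considers possible. We show that every dependence of this kind lets a plan use the agent's ignorance as memory.

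We work over a base language with non-deterministic actions and unconditional sensing. A new kind of action is given by a *schema*, an arbitrary table that describes its outcomes on a fixed number of fluents. Outcomes are chosen afresh at each execution, and an unknown test or an endless loop counts as failure. Section 3 explains how these conventions differ from the literal definitions of $\mathcal A_k$.

Our contributions are the following.

- **A trichotomy for all finite sets of schemas.** Verification is PSPACE-complete if the joint possibility of two transitions never depends on the other possible states. It is EXPSPACE-complete if the possibility of a single transition sometimes does. In all remaining cases it is coNEXPTIME-complete.
- **The exact limit of decidability for decrement-only counters with known initial values.** In the first case, correctness for all initial values is PSPACE-complete, for any number of counters subject to linear constraints. In the other two it is undecidable with one counter, even for plans that make at most $n+1$ loop iterations on a task of size $n$.
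- **A dichotomy for plans without loops.** Verification is either coNP-complete or $\Pi_2^p$-complete.

Under our conventions, conditional sensing falls in the middle case. This confirms the suspicion above, and with counters it does so without any complexity assumption.

Section 2 defines domains and schemas. Section 3 defines plans and entailment, and Section 4 adds counters. Section 5 states the classification and its consequences. Sections 6 and 7 discuss related work and open problems. The proofs are in the appendices.

## 2 $\mathcal A[\Delta]$: Domain Language

### 2.1 Syntax of $\mathcal A[\Delta]$

**Definition 2.1.** A *schema* of arity $k$ is a function $\rho$ that assigns to each non-empty $S\subseteq\{0,1\}^k$ a non-empty set $\rho(S)$ of non-empty relations $R\subseteq S\times\{0,1\}^k$. These relations are its *outcomes* in $S$.

Intuitively, $S$ holds the values of $k$ fluents that the agent considers possible. The environment selects an outcome $R$, and the agent then considers possible whatever $R$ leads to.

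Fix a finite set $\Delta$ of schemas. A *domain description* of $\mathcal A[\Delta]$ has finitely many fluents and actions, and consists of propositions of the forms

$$
\begin{aligned}
&\textbf{initially } l &&(1)\\
&a \textbf{ causes } l \textbf{ if } p_1,\dots,p_n &&(2)\\
&a \textbf{ may affect } f \textbf{ if } p_1,\dots,p_n &&(3)\\
&a \textbf{ causes to know } f &&(4)\\
&a \textbf{ acts as } \rho \textbf{ on } f_1,\dots,f_k &&(5)
\end{aligned}
$$

Here $l$ and the $p_i$ are fluent literals, $n\ge 0$, $\rho\in\Delta$ has arity $k$, and $f_1,\dots,f_k$ are distinct fluents.

Each action is of one of three kinds. An *ordinary* action occurs only in (2) and (3). A *sensing* action occurs only in (4). An *instance* occurs in one proposition (5) and in no other proposition. We assume that the initial literals are consistent and that no action causes complementary literals in the same state.

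### 2.2 Semantics of $\mathcal A[\Delta]$

A *state* assigns 0 or 1 to each fluent, and a *situation* is a non-empty set of states. A formula is *true* (*false*) in a situation if it is true (false) in all its states, and it is *known* if it is either. The initial situation $\Sigma_0$ consists of all states that satisfy the propositions (1). For a tuple $\bar f$ of fluents we write $\Sigma(\bar f)=\{\sigma(\bar f):\sigma\in\Sigma\}$.

**Definition 2.2.** The *outcomes* of an action $a$ in a situation $\Sigma$ are the following sets of pairs $(\sigma,\tau)$ with $\sigma\in\Sigma$.

1. An ordinary action has one outcome. It contains $(\sigma,\tau)$ iff every literal caused in $\sigma$ holds in $\tau$, and every fluent to which no proposition (2) or (3) for $a$ applies in $\sigma$ keeps its value.
2. A sensing action groups the states of $\Sigma$ by the values of the fluents it senses. Its outcomes are the identity relations on the groups.
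3. An instance of $\rho$ on $\bar f$ has one outcome for each $R\in\rho(\Sigma(\bar f))$. It contains $(\sigma,\tau)$ iff $(\sigma(\bar f),\tau(\bar f))\in R$ and $\sigma,\tau$ agree outside $\bar f$.

The situation that *results* from an outcome is its range.

**Example 2.3.** The following schemas act on two fluents $(f,p)$.

- $\mathit{plain}$ splits $S$ according to the three cases $\neg p$, $p\wedge\neg f$ and $p\wedge f$. Its outcomes are the identities on the non-empty parts.
- $\mathit{cond}$ does nothing if $f$ is known in $S$, and otherwise behaves like $\mathit{plain}$. This is the meaning of "$a$ **causes to know** $f$ **if** $p$" in $\mathcal A_k$.
- $\mathit{safe}$ senses $f$ if $p$ is true in $S$, and otherwise does nothing. It describes a sensor that is used only when its use is known to be safe.
- $\mathit{know}$ has one outcome, which sets $p$ to 1 if $f$ is true in $S$ and to 0 otherwise. Testing $p$ afterwards gives the introspection proposed by Lobo, Mendez and Taylor.

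Noisy sensors and revision by a literal are also given by schemas.

In full $\mathcal A_k$ an action may sense several fluents $f_i$, each under a precondition $\varphi_i$ in disjunctive normal form. Every $f_i$ that is unknown in $\Sigma$ splits $\Sigma$ by the cases $\neg\varphi_i$, $\varphi_i\wedge\neg f_i$ and $\varphi_i\wedge f_i$. The outcomes are the identities on the classes of the common refinement. Our results will cover these actions too.

### 2.3 Independence

For a set $P$ of pairs, $\operatorname{dom}P$ is the set of their first components.

**Definition 2.4.** A non-empty set $P$ of pairs is *realized* by $\rho$ in $S$ if some outcome in $\rho(S)$ contains $P$.

- $\rho$ is *$j$-independent* if, for all $P$ with $1\le|P|\le j$ and all $S\supseteq\operatorname{dom}P$, the set $P$ is realized in $S$ iff it is realized in $\operatorname{dom}P$.
- $\rho$ is *monotone* if every set realized in $S$ is realized in every $S'\supseteq S$.

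The set $\Delta$ has *type I* if all its schemas are 2-independent. It has *type II* if all are 1-independent and some schema is not 2-independent. Otherwise it has *type III*.

The type can be read off the tables. We use the same terms for actions, with situations in place of the sets $S$. Ordinary and sensing actions are 2-independent and monotone. An instance inherits each of these properties from its schema, because it realizes $P$ in $\Sigma$ iff all pairs of $P$ agree outside $\bar f$, $\operatorname{dom}P\subseteq\Sigma$, and the projection of $P$ is realized in $\Sigma(\bar f)$.

**Example 2.5.** The first three schemas of Example 2.3 are 1-independent, since they realize $\{(x,y)\}$ exactly when $y=x\in S$. Write vectors in the order $fp$.

- $\mathit{plain}$ is 2-independent.
- $\mathit{cond}$ realizes $\{(00,00),(01,01)\}$ in $\{00,01\}$ but not in $\{00,01,10\}$. So it has type II and is not monotone. This is the robot at the door.
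- $\mathit{safe}$ realizes $\{(01,01),(11,11)\}$ in $\{01,11,00\}$ but not in $\{01,11\}$. It has type II and is monotone.
- $\mathit{know}$ realizes $\{(10,11)\}$ in $\{10\}$ but not in $\{10,00\}$. It has type III and is not monotone.

## 3 $\mathcal A[\Delta]$: Query Language, Part I

A *plan* is a finite list of statements. A statement is an action, a conditional **if** $\varphi$ **then** $\alpha_1$ **else** $\alpha_2$, or a loop **while** $\varphi$ **do** $\alpha_1$. Here $\alpha_1,\alpha_2$ are plans and the *test* $\varphi$ is a conjunction of literals. An empty else-branch is omitted.

A *configuration* $(\beta,\Sigma)$ consists of the plan that remains and the current situation. A *step* executes the first statement of $\beta$.

- An action is removed, and $\Sigma$ is replaced by the result of any of its outcomes.
- A conditional is replaced by $\alpha_1$ if $\varphi$ is true in $\Sigma$, and by $\alpha_2$ if $\varphi$ is false.
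- A loop has $\alpha_1$ put in front of it if $\varphi$ is true, and is removed if $\varphi$ is false.

If the test is not known, there is no step and the configuration is *stuck*. A *run* of $\alpha$ is a finite or infinite sequence of steps from $(\alpha,\Sigma_0)$.

**Definition 3.1.** Let $\gamma$ be a conjunction of literals. A domain $D$ *entails* the query $\gamma$ **after** $\alpha$ if no run of $\alpha$ is infinite, no run reaches a stuck configuration, and $\gamma$ is true in $\Sigma$ whenever a run reaches $([\,],\Sigma)$.

This follows the notion of a valid plan in Lang and Zanuttini (2012). It differs in three ways from the literal definitions of Lobo, Mendez and Taylor.

1. Their evaluation function returns the empty situation on an unknown test or an endless loop, and every goal holds there. We count both as failure, as the query rules of their logic program do.
2. Their models fix one result for each action and situation. We allow different outcomes on different visits.
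3. A non-deterministic action leaves the agent with all of its possible results, as in their informal account and their appendix.

All our statements about $\mathcal A_k$ refer to Definition 3.1.

## 4 $\mathcal A[\Delta]$: Query Language, Part II

To describe tasks of arbitrary size we add *counters* $c_1,\dots,c_d$. A state now also gives each counter a value in $\mathbb N$. The atom $\mathit{empty}(c)$ says that $c$ is 0. It may occur in preconditions, tests, goals and propositions (4). Ordinary actions may have propositions

$$a \textbf{ decrements } c \textbf{ if } p_1,\dots,p_n .$$

If one of these applies and $c$ is positive, then $c$ decreases by one. Nothing else changes a counter.

For $\bar n\in\mathbb N^d$, let $D(\bar n)$ be the domain in which every initial state has counter values $\bar n$. Thus the agent knows the size of its task. It may lose track of a counter later, since a decrement can depend on an unknown fluent.

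**Definition 4.1.** Let $C$ be a system of linear inequalities with integer coefficients written in binary. $D$ *uniformly entails* a query under $C$ if $D(\bar n)$ entails it for every $\bar n$ that satisfies $C$.

**Example 4.2.** An agent fills a bag with cans from the floor:

$$\mathit{drop} \textbf{ decrements } \mathit{cans},\qquad \mathit{drop} \textbf{ decrements } \mathit{space} \textbf{ if } \neg\mathit{empty}(\mathit{cans}).$$

The query $\mathit{empty}(\mathit{space})$ **after** [**while** $\neg\mathit{empty}(\mathit{space})$ **do** $[\mathit{drop}]$] is uniformly entailed under the constraint $\mathit{cans}\ge\mathit{space}$. Without the constraint the loop may run forever.

## 5 The Classification

### 5.1 Ignorance as Memory

An unknown test is witnessed by two states. In type I the histories of these two states can be followed without regard to the rest of the situation. This makes verification comparatively cheap.

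In the other types, suppose that the agent tosses a coin and never looks at it. Its other uncertainty can encode a large memory, with one possible state for each cell. The plan cannot test this memory, since tests must be known. It can, however, let the environment announce the content of a cell, and then use the schema to audit the announcement. A false announcement either ends the run harmlessly or reveals the coin. So a final test on the coin can be stuck only after a series of true announcements.

In type II this memory cannot make a loop terminate, because the possible histories of a single state do not depend on it. In type III it can, and a terminating run may be doubly exponentially long.

### 5.2 The Main Theorems

In the following, $\Delta$ is any fixed finite set of schemas, and the domain and query are the input. Domains have no counters unless we speak of uniform entailment.

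**Theorem 5.1.** *Entailment in $\mathcal A[\Delta]$ is*

1. *PSPACE-complete if $\Delta$ has type I;*
2. *coNEXPTIME-complete if $\Delta$ has type II;*
3. *EXPSPACE-complete if $\Delta$ has type III.*

*Hardness in 2 holds for plans that have no infinite run. Hardness in 3 holds for plans that are never stuck.*

**Theorem 5.2.**

1. *If $\Delta$ has type I, uniform entailment is PSPACE-complete. If it fails, it fails for initial values whose binary length is polynomial in the input.*
2. *If $\Delta$ has type II or III, uniform entailment is $\Pi^0_1$-complete, hence undecidable. This holds with one counter, no constraint, and plans whose runs in $D(n)$ have at most $n+1$ loop iterations in total.*

**Theorem 5.3.** *For plans without loops, entailment is coNP-complete if $\Delta$ has type I or all schemas in $\Delta$ are monotone. Otherwise it is $\Pi^p_2$-complete.*

**Proof of Theorems 5.1–5.3.** The upper bounds are proved in Appendix A and the lower bounds in Appendix B. ∎

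### 5.3 Consequences

**Corollary 5.4.** *Under Definition 3.1, the problems below are complete for the classes shown.*

| Language | Without loops | With loops | Uniform, with counters |
|---|---|---|---|
| $\mathcal A_k$ with unconditional sensing only | coNP | PSPACE | PSPACE |
| $\mathcal A[\{\mathit{plain}\}]$ | coNP | PSPACE | PSPACE |
| $\mathcal A[\{\mathit{safe}\}]$ | coNP | coNEXPTIME | $\Pi^0_1$ |
| $\mathcal A_k$ | $\Pi^p_2$ | coNEXPTIME | $\Pi^0_1$ |
| $\mathcal A[\{\mathit{know}\}]$ | $\Pi^p_2$ | EXPSPACE | $\Pi^0_1$ |

*The lower bounds for $\mathcal A_k$ need only one conditional knowledge law.*

**Proof.** The first row is $\mathcal A[\emptyset]$. For the other rows apply Example 2.5. The reductions of Appendix B use a single instance of $\mathit{cond}$. Remark A.7 extends the upper bounds to all sensing actions of $\mathcal A_k$. ∎

Comparing the second and fourth rows locates the cost of conditional sensing. It comes from the clause that sensing does nothing when the fluent is already known.

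**Corollary 5.5.** *Uniform entailment in $\mathcal A[\Delta]$ has a computable reduction to uniform entailment in $\mathcal A[\emptyset]$ iff $\Delta$ has type I. For types II and III it has no computable reduction to first-order validity, and no effective proof system that is sound and complete.*

**Proof.** Any two PSPACE-complete problems reduce to each other. A $\Pi^0_1$-complete problem is not recursively enumerable. ∎

## 6 Relation to Other Work

In Scherl and Levesque (1993) and Son and Baral (2001), what a sensor reports depends only on the state of the world. Such sensors are 2-independent. Baral, Kreinovich and Trejo (2000) and Rintanen (2004) study the complexity of finding plans with sensors of this kind. Our theorems concern verification and range over all schemas, in the spirit of Schaefer's (1978) classification of satisfiability problems.

The closest work is by Lang and Zanuttini (2012; 2013); see also Zanuttini et al. (2020). Their programs branch on formulas about knowledge, and they show that verification is $\Pi^p_2$-complete without loops and EXPSPACE-complete with loops. Their tests correspond to the schema $\mathit{know}$, so this is one language of type III. Theorem 5.1 shows that every failure of 1-independence has the same cost, and that there is exactly one intermediate case. Their observation that a terminating policy that branches only on observations has exponentially short runs underlies our upper bound for type II.

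Several other ingredients are borrowed. Storing an exponentially long tape in a set of possible states is familiar from Haslum and Jonsson (1999), Rintanen (2004), and Lang and Zanuttini. Following two states at once is the twin construction of fault diagnosis (Jiang et al. 2001). PSPACE-hardness of evaluating looping plans appears in Littman, Goldsmith and Mundhenk (1998). Our bound on counter values uses the methods developed for reversal-bounded counter machines (Gurari and Ibarra 1981). The main new ingredient is the construction in Appendix B.2, which turns any failure of independence into a way of reading the memory.

For plans with counters, Hu and Levesque (2010) reduce correctness for all values of a single parameter to finitely many cases. Srivastava et al. (2011) obtain decidability by making numeric effects qualitative. Theorem 5.2(1), in a somewhat different model, allows any number of exact counters related by linear constraints, and also checks that the tests are known. Undecidability is known for plans with several counters that increase and decrease (Srivastava, Immerman and Zilberstein 2012). It is also known for parametrized universality of one-counter nets, whose counter moves in both directions (Almagor et al. 2020). Theorem 5.2(2) uses one counter that only decreases.

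## 7 Future Work

Our lower bounds use non-deterministic actions and unconditional sensing. Over the original deterministic language $\mathcal A$ there may be further cases, and we have not classified them.

We assumed that the agent knows the initial counter values. When they are hidden, or when termination rests on fairness, an infinite sequence of situations need not correspond to any admissible history of the world. A different notion of entailment is then needed.

Finally, the theorems do not cover actions that depend on knowledge about unboundedly many fluents in a way that cannot be built from schemas. Nor do they address finding a plan that works for all sizes. Theorem 5.2 shows that only in type I can such a search rely on a complete verifier.

## Appendix A: Upper Bounds

Fix a domain and a query $\gamma$ **after** $\alpha$. The plan that remains during a run is determined by the statement of $\alpha$ at which it starts. So there are at most $|\alpha|+1$ such plans, which we call *positions*. If there are counters, we fix their initial values and consider only states with values at most these. There are then finitely many configurations.

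### A.1 Following One or Two States

**Definition A.1.** Let $j\in\{1,2\}$. The graph $G_j$ has vertices $(\beta,\bar\sigma)$, where $\beta$ is a position and $\bar\sigma$ is a $j$-tuple of states. Write $\{\bar\sigma\}$ for the set of its components.

- If $\beta$ consists of an action $a$ followed by $\beta'$, there is an edge to $(\beta',\bar\tau)$ whenever $a$ realizes $\{(\sigma_i,\tau_i):i\le j\}$ in $\{\bar\sigma\}$.
- If $\beta$ starts with a test, there is an edge to $(\beta',\bar\sigma)$ whenever $(\beta,\{\bar\sigma\})$ has a step to $(\beta',\{\bar\sigma\})$.

The *initial* vertices are $(\alpha,\bar\sigma)$ with $\{\bar\sigma\}\subseteq\Sigma_0$. A vertex is *bad* if its components disagree on the current test, or its position is $[\,]$ and a component violates $\gamma$, or it lies on a cycle.

**Lemma A.2.** *Suppose that all actions are $j$-independent.*

(a) *If a run of length $t$ ends in $(\beta,\Sigma)$ and $\{\bar\sigma\}\subseteq\Sigma$, then $G_j$ has a path of length $t$ from an initial vertex to $(\beta,\bar\sigma)$.*

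(b) *If $G_j$ has such a path and no run is stuck, then some run of length $t$ ends in $(\beta,\Sigma)$ with $\{\bar\sigma\}\subseteq\Sigma$.*

**Proof.** Both parts are by induction on $t$, and the case $t=0$ is immediate.

(a) If the last step is a test, the test has the same value in $\{\bar\sigma\}$ as in $\Sigma$. If it is an action with outcome $E$, choose an $E$-predecessor of each $\sigma_i$. The resulting set of at most $j$ pairs is realized in the previous situation. By independence it is realized in its own domain, which gives the edge.

(b) Take the run given by the induction hypothesis. If the last edge is a test, the test is known in the current situation, so it has the value it has in $\{\bar\sigma\}$. If the last edge is an action, its pairs are realized in their domain. By independence some outcome in the current situation contains them, and we extend the run by that outcome. ∎

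**Lemma A.3.** *Suppose that all actions are $j$-independent. If a bad vertex of $G_j$ is reachable, the query is not entailed. If none is reachable, then every run is shorter than the number of vertices, $\gamma$ is true at the end of every completed run, and for $j=2$ no run is stuck.*

**Proof.** Suppose that a bad vertex is reachable and that no run is stuck. By Lemma A.2(b), the vertex is not a disagreement on a test. If it violates $\gamma$, so does some completed run. If it lies on a cycle, there are runs of every length, and hence an infinite run.

The second claim follows from Lemma A.2(a). A long run gives a path that repeats a vertex. A violation of $\gamma$ is witnessed by one state, and an unknown test by two. ∎

### A.2 Plans with Loops

**Proposition A.4.** *Entailment is in PSPACE for type I, in coNEXPTIME for type II, and in EXPSPACE for every type. Uniform entailment is always in $\Pi^0_1$.*

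**Proof.** In type I, entailment fails iff a bad vertex of $G_2$ is reachable. Vertices have polynomial size and edges can be checked in polynomial time. Savitch's theorem gives PSPACE.

In every type, a configuration has exponential size and a step can be checked in exponential time. Entailment fails iff some reachable configuration is stuck, ends the plan without $\gamma$ being true, or lies on a cycle. Savitch's theorem gives EXPSPACE. The same search decides entailment in each $D(\bar n)$, so uniform entailment is in $\Pi^0_1$.

In type II, build $G_1$ explicitly in exponential time. If a bad vertex is reachable, entailment fails. Otherwise, by Lemma A.3, it fails iff some run is stuck, and all runs have at most exponential length. A stuck run can then be guessed and checked in exponential time. ∎

### A.3 Counters

We use the following theorem of Papadimitriou (1981). Consider a system of $m$ linear equations in $v$ unknowns, with integer coefficients and constants of absolute value at most $a$. If it has a solution in $\mathbb N^v$, then it has one whose entries are at most $v(ma)^{2m+1}$.

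**Proposition A.5.** *In type I, if uniform entailment fails, it fails for some $\bar n$ of polynomial binary length. Hence uniform entailment is in PSPACE.*

**Proof.** Define a graph $H$ like $G_2$, except that each state keeps only the truth value of $\mathit{empty}(c)$ in place of the value of $c$. When component $i$ decrements a non-empty counter $c$, the new value of $\mathit{empty}(c)$ is arbitrary. Each edge is labelled by the vector in $\{0,1\}^{2d}$ that records these decrements. In the initial vertices, the atoms $\mathit{empty}(c)$ are arbitrary. The number $N$ of vertices is at most exponential.

Whether a vertex of $G_2$ is bad depends only on its image in $H$. This is clear for tests and goals. Since counters never increase, a vertex lies on a cycle iff its image lies on a cycle with zero labels.

Let $\pi$ be a path of $H$ from an initial vertex to a vertex $b$, with total label $u$. We claim that $\pi$ is the image of a path from an initial vertex of $G_2$ for $D(\bar n)$ iff, for each component $i$ and counter $c$,

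$$u_{i,c}=n_c \ \text{ if } \mathit{empty}(c) \text{ holds in component } i \text{ of } b,\qquad u_{i,c}<n_c \ \text{ otherwise.}\tag{6}$$

Necessity is clear. For sufficiency, give each counter the value $n_c$ minus the decrements recorded so far. The atom $\mathit{empty}(c)$ becomes true only on a recorded decrement. It then stays true, and no further decrement is recorded. So under (6) the atom holds exactly when the value is 0.

Now suppose that entailment fails for some $\bar n$ satisfying $C$. By Lemma A.3 there is a path $\pi$ to a bad vertex $b$ that satisfies (6). Cut $\pi$ at the first visit of each vertex, which gives at most $N$ segments. From each segment repeatedly delete a cycle of length at most $N$, until the segment has no repeated vertex. The resulting path $\pi_0$ has length less than $N^2$, has the same endpoints, and visits every vertex that $\pi$ visits.

Let $u_0$ be the label of $\pi_0$, and let $L\subseteq\{0,\dots,N\}^{2d}$ be the set of labels of the deleted cycles. Any number of copies of these cycles can be inserted into $\pi_0$. So every vector

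$$u=u_0+\sum_{\ell\in L}\lambda_\ell\,\ell,\qquad \lambda_\ell\in\mathbb N,$$

labels a path with the same endpoints.

Substitute this expression in (6), add $C$, and introduce slack variables. We obtain a solvable system in $\bar n$, $\lambda$ and the slack variables. It has polynomially many equations, at most exponentially many unknowns, and coefficients of at most exponential value. By Papadimitriou's theorem it has a solution with entries of at most exponential value. For the $\bar n$ in this solution a bad vertex is reachable, so entailment fails.

To recognize failure in polynomial space, guess such an $\bar n$ in binary, check $C$, and search $G_2$ as in Proposition A.4. ∎

### A.4 Plans without Loops

**Proposition A.6.** *Without loops, entailment is in $\Pi^p_2$. It is in coNP if $\Delta$ has type I or all its schemas are monotone.*

**Proof.** Runs have at most $|\alpha|$ steps. In type I it suffices to guess a path to a bad vertex of $G_2$.

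Suppose that all schemas are monotone, with arity at most $k$. A *certificate* is a sequence of configurations $(\beta_0,T_0),\dots,(\beta_t,T_t)$ such that:

- $\beta_0=\alpha$ and $T_0\subseteq\Sigma_0$;
- each $(\beta_i,T_i)$ with $i<t$ has a step to some $(\beta_{i+1},T')$ with $T'\supseteq T_{i+1}$;
- the last configuration is stuck, or ends the plan without $\gamma$ being true.

These conditions can be checked in time polynomial in the input and the certificate.

A failing run with situations $\Sigma_i$ yields a certificate with $|T_i|\le 2+t2^k$, built backwards. Let $T_t$ consist of at most two states that witness the failure. At a test, put $T_i=T_{i+1}$. At an action, let $T_i$ contain one predecessor of each member of $T_{i+1}$ under the outcome taken. If the action is an instance on $\bar f$, add at most $2^k$ states of $\Sigma_i$ so that $T_i(\bar f)=\Sigma_i(\bar f)$. The same outcome of the schema is then available in $T_i$.

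Conversely, take a certificate and assume that no run is stuck. By induction, some run has positions $\beta_i$ and situations $\Sigma_i\supseteq T_i$. At a test this holds because the test is known in $\Sigma_i$. At an action it holds by monotonicity. The last configuration of this run fails. So non-entailment is in NP.

In general, guess the positions of a failing run, the values returned by the sensing actions, and a pair $(S,R)$ with $R\in\rho(S)$ for each execution of an instance. Each action step now applies a known relation on states that can be decided in polynomial time. Hence it is an NP question whether the $i$-th situation contains a state satisfying a given formula. Polynomially many such questions verify that the situations are non-empty, that the sets $S$ and the branches taken are right, and that the run fails. So non-entailment is in $\mathrm{NP}^{\mathrm{NP}}=\Sigma^p_2$. ∎

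**Remark A.7.** The general sensing actions of $\mathcal A_k$ are 1-independent, because their outcomes are the identities on the classes of a partition. Their steps can be checked in exponential time. These are the only properties that Proposition A.4 uses for type II and for $\Pi^0_1$. For the $\Pi^p_2$ bound, guess for each sensed fluent whether it is known and, if not, which of the three cases occurs. Whether it is known is verified by two NP questions.

## Appendix B: Lower Bounds

The proof has three parts. We first set up a notation for plans (B.1). We then extract from an arbitrary schema that is not 2-independent a way to check claims about the situation (B.2). Finally we use these checks in the reductions (B.3–B.5).

### B.1 Macros

A *variable* is a tuple of fluents. Fluents have fixed initial values unless we call them *free*. We use four macros.

- An *assignment* applies a Boolean circuit to each state separately. It may read $\mathit{empty}(c)$, and may decrement $c$ under a computed condition. One deterministic action per gate writes the value of the gate to a scratch fluent. A last action copies the outputs, performs the decrement and resets the scratch fluents.
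- $\mathrm{toss}(v)$ is an action that may affect every fluent of $v$.
- $\mathrm{guess}(v)$ tosses $v$ and then senses it. Its effect is to give $v$ one arbitrary value, the same in all states.
- $\mathrm{discard}(\theta)$ assigns $\mathit{live}:=\neg\theta$ and then senses $\mathit{live}$, a fluent that is initially true. Either the states satisfying $\theta$ are removed, or $\mathit{live}$ becomes false in the situation. In the latter case we call the run *aborted*.

Every macro, and every use of an instance, is enclosed as a whole in **if** $\mathit{live}$ **then**. We also add $\mathit{live}$ as a conjunct to every test. An aborted run therefore starts no further loop iteration and ends without being stuck. Unless stated otherwise, the goal is a fluent that is always true.

A *control variable* has a fixed initial value and is changed only by guesses and by assignments computed from control variables. It has the same value in all states of the situation. With one exception, introduced below, our tests involve only control variables and so are known. A compound condition is first assigned to a control fluent.

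### B.2 Probes and Checks

Let $\rho$ have arity $k$, let $S\subseteq\{0,1\}^k$ and $z\in\{0,1\}^k\setminus S$, and let $P$ be a non-empty set of pairs with $\operatorname{dom}P\subseteq S$. List $P$ as $(x_1,y_1),\dots,(x_m,y_m)$, repeating pairs so that $m\ge2$ is a power of two.

We use a free variable $w$ with values $1,\dots,m$, called the *secret*. We also use a scratch fluent $e$ and a $k$-tuple $\bar g$ of scratch fluents. Ignoring scratch fluents, our situations have the form $M\times W$. Here $W$ is a set of values of $w$, and $M$ is a set of valuations of everything else, including the counter.

For a condition $\psi$ on the members of $M$, the plan $\mathrm{probe}(\psi)$ is:

1. $\mathrm{toss}(e,\bar g)$.
2. Apply the following assignment. If $e=0$, set $\bar g:=x_w$. If $e=1$, keep $\bar g$ when $\bar g\in S$, or when $\bar g=z$ and $\psi$ holds; otherwise set $\bar g:=x_1$.
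3. Execute the instance of $\rho$ on $\bar g$.
4. $\mathrm{discard}(e=1\vee\bar g\ne y_w)$.
5. Reset $e$ and $\bar g$.

**Lemma B.1.** *Let $S_\psi=S\cup\{z\}$ if some member of $M$ satisfies $\psi$, and $S_\psi=S$ otherwise. The non-aborted results of $\mathrm{probe}(\psi)$ from $M\times W$ are exactly the situations $M\times W_R$, where $R\in\rho(S_\psi)$ and*

$$W_R=\{i\in W:(x_i,y_i)\in R\}\ne\emptyset .$$

*In particular, the result $M\times\{1,\dots,m\}$ is possible iff $W=\{1,\dots,m\}$ and $P$ is realized in $S_\psi$.*

**Proof.** After step 2, the states with $e=1$ give $\bar g$ exactly the values in $S_\psi$. The states with $e=0$ consist of one copy of each $(\mu,i)\in M\times W$, with $\bar g=x_i\in S$. So the outcomes available in step 3 are those of $\rho(S_\psi)$.

Under outcome $R$, the copy of $(\mu,i)$ has a successor with $\bar g=y_i$ iff $(x_i,y_i)\in R$. Step 4 keeps exactly these successors, or aborts. The condition does not depend on $\mu$, so step 5 gives $M\times W_R$. ∎

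Now suppose that $\rho$ is not $j$-independent, where $j\in\{1,2\}$. Take a violating set $P$, and enlarge $\operatorname{dom}P$ to the violating situation one vector at a time. At some point the answer changes. So there are $S\supseteq\operatorname{dom}P$ and $z\notin S$ such that $P$ is realized in exactly one of $S$ and $S\cup\{z\}$. Call this witness *positive* if $P$ is realized in $S\cup\{z\}$, and *negative* otherwise. We take $m=2$, listing the pair twice if $|P|=1$. Define

$$\mathrm{check}(\theta,\theta')=\begin{cases}\mathrm{probe}(\theta)&\text{if the witness is positive,}\\ \mathrm{probe}(\theta')&\text{if it is negative.}\end{cases}$$

The check is *true* in $M$ if some member satisfies $\theta$ and none satisfies $\theta'$. It is *false* if some member satisfies $\theta'$ and none satisfies $\theta$. For either sign of the witness, $P$ is realized in the relevant set $S_\psi$ when the check is true, and is not realized there when it is false.

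Consider a plan built from checks, tests on control variables, and macros that do not mention $w$. An *ideal execution* is an execution of this plan on $M$ alone, in which no discard aborts, and a check changes nothing but can be passed only if it is true. The plan is *sharp* if every check reached by an ideal execution is either true or false.

**Lemma B.2.** *For a sharp plan the following hold.*

(a) *Every ideal execution is the $M$-component of a run in which $W=\{1,2\}$ between all macros and checks.*

(b) *Suppose that a run is not aborted at a point between macros and checks. If $W=\{1,2\}$ there, then its $M$-component up to that point is an ideal execution. If $|P|=1$, then $W=\{1,2\}$ at every such point.*

**Proof.** Initially $W=\{1,2\}$. Macros that do not mention $w$ act on $M$ alone and preserve $W$. By Lemma B.1, a check preserves $M$ and never enlarges $W$. A true check can preserve $W$, which gives (a).

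For (b), the first check that is not true is false, by sharpness. It aborts the run or makes $W$ a proper subset of $\{1,2\}$ from then on. If $|P|=1$, the two listed pairs coincide, so every $W_R$ is either $W$ or empty. ∎

The one test that may be unknown is

$$\mathrm{alarm}=\textbf{if } \mathit{live}\wedge(w=2) \textbf{ then } [\,].$$

It is stuck iff the run is not aborted and $W=\{1,2\}$.

### B.3 Proof of the Lower Bounds in Theorem 5.1

**Type I.** Take a deterministic polynomial-space machine that halts exactly on the words of a PSPACE-complete language. Store its configuration in control variables, and loop over an assignment that performs one step until the machine halts. The query is entailed iff the machine halts. No schema is used.

**Type II.** Take a language in NEXPTIME. It is accepted by a one-tape machine with two choices at each step that halts within $2^r$ steps and uses the first $2^r$ cells, where $r$ is polynomial in the input length. We may assume that the size of the tape alphabet is a power of two.

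Use a free $r$-bit variable $\mathit{addr}$ and a variable $\mathit{sym}$. The machine state $q$, the head position $h$, a clock $t$, a symbol $s$ and a bit $b$ are control variables. The plan is:

1. Assign to $\mathit{sym}$ the initial content of cell $\mathit{addr}$.
2. While $q$ is not halting and $t<2^r$:
   - $\mathrm{guess}(s,b)$;
   - $\mathrm{check}(\mathit{addr}=h\wedge\mathit{sym}=s,\ \ \mathit{addr}=h\wedge\mathit{sym}\ne s)$;
   - apply transition $b$ for $(q,s)$: write the new symbol to $\mathit{sym}$ if $\mathit{addr}=h$, update $q$, update $h$ modulo $2^r$, and increase $t$.
3. If $q$ is accepting, execute $\mathrm{alarm}$.

The domain and plan can be built in polynomial time. The clock makes every run finite.

At every check, $M$ has exactly one member for each address. So the check is true if $s$ is the symbol under the head, and false otherwise. Thus the plan before the alarm is sharp, and its ideal executions are the computations of the machine. By Lemma B.2, some run is stuck iff the machine accepts. Hence non-entailment is NEXPTIME-hard.

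**Type III.** Choose a witness with $|P|=1$. Take a deterministic machine that uses $2^r$ cells and halts exactly on the words of an EXPSPACE-complete language. Use the same plan without the clock and without step 3.

No run is stuck. If the machine does not halt, Lemma B.2(a) gives an infinite run. Conversely, an infinite run is never aborted, so by Lemma B.2(b) it follows the computation of the machine forever. Hence the query is entailed iff the machine halts. ∎

### B.4 Proof of the Lower Bounds in Theorem 5.2

PSPACE-hardness is the case $d=0$. Suppose that $\Delta$ has type II or III, so that checks are available.

We reduce from the halting problem for two-counter machines started at zero, which is $\Sigma^0_1$-complete (Minsky 1967). Call the machine's counters $r_1,r_2$. An instruction halts, or increments some $r_i$, or tests some $r_i$. A test jumps to one label if $r_i=0$, and otherwise decrements $r_i$ and jumps to another.

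**Registers.** The domain has one counter $c$, with initial value $n$. A variable $\mathit{name}$ takes five values $B,X_1,X_2,U,V$. A toss followed by an assignment gives $M$ exactly one member for each name. We regard the value of $c$ in the member named $J$ as the content of a *register* $J$. We use the following operations.

- $\mathrm{zero}(J)$ is $\mathrm{check}(\mathit{name}=J\wedge\mathit{empty}(c),\ \mathit{name}=J\wedge\neg\mathit{empty}(c))$. The check $\mathrm{pos}(J)$ has the two conditions exchanged.
- $\mathrm{lower}(\mathcal J)$, for a set $\mathcal J$ of names, first executes $\mathrm{pos}(J)$ for each $J\in\mathcal J$. It then executes $\mathrm{discard}(\mathit{name}\in\mathcal J\wedge\mathit{empty}(c))$, and decrements $c$ in the states with $\mathit{name}\in\mathcal J$.
- $\mathrm{tick}$ is $\mathrm{lower}$ applied to all five names.
- $\mathrm{copy}(J,K)$, for $J\ne K$, executes $\mathrm{discard}(\mathit{name}=J)$ and tosses a scratch bit. It then sets $\mathit{name}:=J$ in the states where $\mathit{name}=K$ and the bit is 1, and resets the bit.

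In an ideal execution each operation preserves the property that $M$ has exactly one member for each name. In particular, the discard in $\mathrm{lower}$ removes nothing. So every check is true or false, and any plan built from these operations is sharp. Ideally, $\mathrm{lower}(\mathcal J)$ can be passed iff all registers in $\mathcal J$ are positive, and it subtracts one from each. The operation $\mathrm{copy}(J,K)$ gives $J$ the content of $K$.

**The plan.** The current instruction is kept in a control variable. The main loop runs until that instruction is the halting one, and is followed by $\mathrm{alarm}$. Between iterations, ideal executions maintain

$$X_1-B=r_1,\qquad X_2-B=r_2,\qquad U=V=B.\tag{7}$$

This holds initially, when all registers equal $n$.

Each iteration begins with $\mathrm{tick}$. To increment $r_i$, it then lowers all registers except $X_i$ and moves to the next instruction. To test $r_i$, it proceeds as follows, where $b$ is a control bit.

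1. $\mathrm{copy}(V,X_i)$.
2. $\mathrm{guess}(b)$. While $b$, execute $\mathrm{tick}$, $\mathrm{lower}(\{U,V\})$ and $\mathrm{guess}(b)$.
3. $\mathrm{guess}(b)$. If $b$, execute $\mathrm{lower}(\{U,V\})$.
4. $\mathrm{zero}(U)$.
5. $\mathrm{guess}(b)$. If $b$, execute $\mathrm{zero}(V)$ and take the zero branch of the instruction. Otherwise execute $\mathrm{pos}(V)$ and $\mathrm{lower}(\{X_i\})$, and take the other branch.
6. $\mathrm{copy}(U,B)$ and $\mathrm{copy}(V,B)$.

**Every run has at most $n+1$ iterations.** This holds whether or not the run is ideal. The largest value of $c$ in the situation never increases. A tick that completes without aborting removes all states with $c=0$ and decrements the rest, so it lowers the largest value by one. Hence at most $n$ ticks complete. Every iteration of a loop begins with a tick, and none begins after an abort.

**Ideal executions simulate the machine.** An increment clearly maintains (7). In a test, step 1 makes $V-U=r_i$. Steps 2 and 3 preserve this difference, as well as $X_1-B$ and $X_2-B$. After step 4 we have $U=0$, and so $V=r_i$. Step 5 can therefore be passed only on the correct branch, and it updates $X_i$ correctly. Step 6 restores (7).

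**Large initial values suffice.** Suppose that an iteration starts with (7) and $B=v\ge4$. We show that it has an ideal execution that ends with $B\ge v/4$.

An increment ends with $B=v-2$. In a test, $U=B=v-1$ after the first tick. Run the loop in step 2 exactly $\lfloor (v-1)/2\rfloor$ times, and lower in step 3 iff $v-1$ is odd. The register $U$ is a smallest register throughout, and it reaches 0 only at the last subtraction. So all these operations can be passed, and so can step 4. At that point $B=\lceil (v-1)/2\rceil\ge v/4$. The correct branch of step 5 can be passed too, since $X_i\ge B>0$.

Consequently, if the machine halts after $T$ steps, then for $n=4^T$ an ideal execution reaches the alarm. By Lemma B.2(a), some run in $D(4^T)$ is stuck.

If the machine does not halt, no ideal execution reaches the alarm for any $n$. By Lemma B.2(b) no run is stuck, and all runs are finite. So the query is uniformly entailed iff the machine does not halt. ∎

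### B.5 Proof of the Lower Bounds in Theorem 5.3

For coNP-hardness, assign to the goal fluent the value of a formula over free fluents. The query is entailed iff the formula is valid.

Now suppose that $\Delta$ is not of type I and contains a schema that is not monotone. We reduce the $\Sigma^p_2$-complete problem of deciding $\exists\bar u\,\forall\bar v\,\varphi$ to non-entailment. Let $\bar u$ be a control variable and let $\bar v$ be free. Take a witness as in B.2, with secret $w$.

If the witness is negative, use the plan

$$\mathrm{guess}(\bar u),\ \mathrm{probe}(\neg\varphi),\ \mathrm{alarm}.$$

By Lemma B.1, the alarm can be stuck iff, for some value of $\bar u$, no value of $\bar v$ falsifies $\varphi$.

If the witness is positive, take a schema $\rho'\in\Delta$ that is not monotone. Adding one vector at a time, we find $S'$, $z'\notin S'$ and a set $P'$ that is realized in $S'$ but not in $S'\cup\{z'\}$. Let $\mathrm{probe}'$ be the corresponding probe, with its own secret $w'$ ranging over $1,\dots,m'$. Each probe treats the other's secret as part of $M$. Use the plan

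$$\mathrm{guess}(\bar u),\ \mathrm{probe}'(\neg\varphi),\ \mathrm{probe}(w'=1),\ \dots,\ \mathrm{probe}(w'=m'),\ \mathrm{alarm}.$$

By Lemma B.1, $\mathrm{probe}'(\neg\varphi)$ can leave all values of $w'$ possible iff $\varphi$ holds for every $\bar v$. It does not affect $w$. The later probes do not affect $w'$. Since the witness is positive, $\mathrm{probe}(w'=i)$ can leave both values of $w$ possible iff both were possible before and $w'=i$ is still possible. So the alarm can be stuck iff $\exists\bar u\,\forall\bar v\,\varphi$ is true. ∎
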